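\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Lnorm}[1]{\lVert#1\rVert_{L^2}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\bx}{\bm{x}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
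\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bSig}{\bm{\Sigma}}

\title{The Attention Landscape Is Benign:\\ A Short Proof from One Descent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer built from a mean-field MLP and a linear attention layer can learn nonlinear features in context, but its training loss is nonconvex. Kim and Suzuki (2024) proved that this loss is nevertheless benign: every suboptimal critical point has large loss and a direction of negative curvature. Their proof rests on a long computation of the second variation. In this paper, we replace that computation by one inequality, obtained by trying an explicit linear readout and completing a square. All parts of the theorem follow by reading the inequality to first and second order. The argument also removes the feature dimension from the curvature bound, attains the optimal constant, and rules out spurious local minima when the learned features are degenerate.
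\end{abstract}

\section{Introduction}

Pretrained Transformers can solve new tasks from examples placed in the prompt, an ability known as in-context learning (ICL). Much of the theory of ICL follows the regression framework of \citet{Garg22} and concerns a single attention layer trained on linear tasks \citep{Zhang24}. \citet{Kim24} went further by placing an infinitely wide MLP before the attention layer, so that pretraining must find a nonlinear feature map shared by all tasks.

Their central result, Theorem 3.3 of that paper, describes the loss that remains once attention has been optimized. From any suboptimal MLP with nondegenerate features, some straight path towards a linear image of the true features has negative slope or negative curvature. Moreover, all slopes can vanish only when the loss is at least an explicit threshold.

The proof is computational. It finds the slope along every such path and optimizes it by duality of the spectral and nuclear norms. It then differentiates a second time through an inverse covariance matrix, expands the result into traces of long matrix products, and cancels terms until a sign can be read off. This leads to the question:
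\begin{center}
\emph{Can the benignity of the attention landscape be seen\\ without computing the first or second variation of the loss?}
\end{center}
We show that it can. The loss is a minimum over linear readouts, so any readout bounds it from above, and a single good choice settles every claim. Our contributions are the following.
\begin{itemize}
\item We prove a descent inequality which holds along an entire segment from any MLP to a global minimum (Lemma \ref{thm:descent}). Its only ingredients are the normal equations of least squares and the polar decomposition of a square matrix.
\item We deduce the landscape theorem in full (Theorem \ref{thm:landscape}). One direction serves for all of its parts, and the curvature bound improves by a factor of $k$, the number of features.
\item We recover the two further landscape estimates that Kim and Suzuki use for their convergence rates, and show that our curvature constant is optimal for every $k$ (Section \ref{sec:further}).
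\end{itemize}

Appendix \ref{app:main} contains the whole proof of the theorem and uses no result of \citet{Kim24}. The supplementary results of Section \ref{sec:further} are proved in Appendix \ref{app:further}. Our subject is the landscape; we do not revisit the analysis of Wasserstein gradient flow in their Sections 4 and 5.

\subsection{Related Works}

\paragraph{The attention landscape.} The closest work is the original proof \citep[Appendix C.2]{Kim24}, which is the only earlier proof we know. We keep three of its ideas: the linear homotopy towards a rotated teacher, the choice of rotation made in its second-order step, and the observation that a singular regression coefficient forces a large loss. What is new here is the trial readout and the resulting inequality, which take the place of all its derivative formulas.

\paragraph{Landscape analyses.} Eliminating the linear variables of a least-squares problem is the variable projection method of \citet{Golub73}. Testing a single direction, which points to an orthogonally aligned optimum, is the organizing idea of \citet{Ge17} for low-rank matrix problems. For linear networks, critical points were studied by \citet{Baldi89} and \citet{Zhu18}, and non-increasing paths to a global minimum were built by \citet{Venturi18}. The first-order part of our inequality is similar in spirit to the weak-quasi-convexity of the block Rayleigh quotient \citep{Alimisis22}.

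\subsection{Subsequent Works}

Since the theorem appeared, attention has turned to algorithms that exploit benign landscapes over measures. \citet{Yamamoto25} analyze a perturbed Wasserstein gradient flow and list the present objective as an example, referring to \citet{Kim24} for its benignity. \citet{Lascu26} propose a saddle-free Newton method, and \citet{Kawata26} study finite-particle approximation of the perturbed flow.

\section{In-Context Feature Learning}\label{sec:icfl}

\paragraph{Notation.} We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\mathbb{D}^k$ for the closed unit ball of $\RR^k$, and $\mathcal{O}(k)\subset\BB_1(k)$ for the orthogonal group and the spectral unit ball of $\RR^{k\times k}$. A dagger denotes the pseudoinverse. Inputs $\bx\in\RR^d$ follow a fixed distribution. For $\RR^k$-valued functions of $\bx$ we set $\ip{f}{g}=\E[f(\bx)^\top g(\bx)]$ and $\Lnorm{f}^2=\ip{f}{f}$.

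\paragraph{MLP layer.} We use the model of \citet{Kim24}. Let $\PP_2(\Theta)$ be the probability measures with finite second moment on $\Theta\subseteq\RR^k\times\RR^d$.\footnote{Kim and Suzuki also require measures to vanish on the boundary of $\Theta$. All constructions below respect this condition, so either convention may be used.} Each $\mu\in\PP_2(\Theta)$ defines a feature map, and each pair of measures a covariance matrix:
\begin{equation*}
h_\mu(\bx)=\int\ba\,\sigma(\bw^\top\bx)\,\mu(\mathrm{d}\ba,\mathrm{d}\bw),\qquad \bSig_{\mu,\nu}=\E[h_\mu(\bx)h_\nu(\bx)^\top].
\end{equation*}
The set of $\mu$ for which $\bSig_{\mu,\mu}$ is invertible is denoted by $\PP_2^+(\Theta)$.

\paragraph{Attention layer.} Given examples $(\bx_i,y_i)_{i=1}^n$ and a query $\bx$, linear attention with weight $\bW\in\RR^{k\times k}$ predicts $\frac1n\sum_i y_ih_\mu(\bx_i)^\top\bW h_\mu(\bx)$. Tasks have the form $y=\bv^\top f^\circ(\bx)$, where $f^\circ$ is fixed and $\bv$ is random with second moment $\bI_k$. For infinitely long prompts, the risk and its value under optimal attention are
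\begin{equation*}
\LL_{\textup{TF}}(\mu,\bW)=\frac12\Lnorm{f^\circ-\E[f^\circ h_\mu^\top]\bW h_\mu}^2,\qquad \LL(\mu)=\inf_{\bW}\LL_{\textup{TF}}(\mu,\bW).
\end{equation*}

\section{Benign Attention Landscape}\label{sec:landscape}

Throughout the paper we make two assumptions, both contained in those of the original theorem.

\begin{assumption}\label{ass:bounded}
$\Theta=\mathbb{D}^k\times\RR^d$, and $\sigma$ is measurable with $|\sigma|\leq R_1$.
\end{assumption}

\begin{assumption}\label{ass:features}
There are $\mu^\circ\in\PP_2(\Theta)$ and $\underline{r}>0$ such that $f^\circ=h_{\mu^\circ}$ and $\bSig_{\mu^\circ,\mu^\circ}\succeq\underline{r}\bI_k$.
\end{assumption}

Assumption \ref{ass:bounded} gives $\Lnorm{h_\mu}\leq R_1$ for every $\mu\in\PP_2(\Theta)$.

\subsection{Attention as Least Squares}

Define the regression coefficient and the residual at $\mu$ by
\begin{equation*}
\bA=\bSig_{\mu^\circ,\mu}\bSig_{\mu,\mu}^\dagger,\qquad \zeta=f^\circ-\bA h_\mu.
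\end{equation*}
As Kim and Suzuki observed, optimal attention performs ordinary linear regression.

\begin{lemma}\label{thm:ls}
For every $\mu\in\PP_2(\Theta)$ we have $\E[\zeta h_\mu^\top]=0$ and
\begin{equation}\label{eqn:ls}
2\LL(\mu)=\Lnorm{\zeta}^2=\min_{\bT\in\RR^{k\times k}}\Lnorm{f^\circ-\bT h_\mu}^2.
\end{equation}
\end{lemma}

\subsection{No Spurious Local Minima}

For $\bR\in\mathcal{O}(k)$, let $\bR\sharp\mu^\circ$ be the image of $\mu^\circ$ under $(\ba,\bw)\mapsto(\bR\ba,\bw)$. The linear homotopy from $\mu$ to this global minimum, and its features, are
\begin{equation}\label{eqn:path}
\bar\mu_s=(1-s)\mu+s\bR\sharp\mu^\circ,\qquad h_s:=h_{\bar\mu_s}=(1-s)h_\mu+s\bR f^\circ.
\end{equation}
Kim and Suzuki extend \eqref{eqn:path} to all $\bR\in\BB_1(k)$ by mixing rotations. Our proof needs just one rotation. Fix a polar decomposition
\begin{equation}\label{eqn:polar}
\bA=\bS\bR^\top,\qquad \bS\succeq0,\qquad \bR\in\mathcal{O}(k),
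\end{equation}
and let $\rho=\lambda_{\min}(\bS)\geq 0$ be the smallest singular value of $\bA$. Explicitly, a singular value decomposition $\bA=\mathbf{U}\mathbf{D}\mathbf{V}^\top$ gives $\bS=\mathbf{U}\mathbf{D}\mathbf{U}^\top$ and $\bR=\mathbf{V}\mathbf{U}^\top$. We write $\ell(s)=\LL(\bar\mu_s)$ for the loss along \eqref{eqn:path} with this $\bR$.

\begin{lemma}[descent inequality]\label{thm:descent}
For every $\mu\in\PP_2(\Theta)$ and $s\in[0,1)$,
\begin{equation}\label{eqn:descent}
(1+\rho s)^2\,\ell(s)\leq\LL(\mu)-\frac{2s^2}{R_1^2}\LL(\mu)^2.
\end{equation}
\end{lemma}

The two gains in \eqref{eqn:descent} have separate sources. First, the old readout $\bA$ can be adjusted to the new features so that its residual is $(\bI_k+\frac{s}{1-s}\bS)^{-1}\zeta$, a contraction of the old residual. Second, the new features contain a copy of $\zeta$ of size $s$, and regressing on them gains a further amount of order $s^2$.

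The lemma already shows that every local minimum in $\PP_2(\Theta)$ is global, even if $\bSig_{\mu,\mu}$ is singular. Indeed, if $\LL(\mu)>0$ then $\ell(s)<\LL(\mu)$ for all $s\in(0,1)$, while $\bar\mu_s\to\mu$ in 2-Wasserstein distance as $s\to0$. The terms of order $s$ and $s^2$ give the quantitative statement.

\begin{theorem}[no spurious local minima]\label{thm:landscape}
Suppose $\mu\in\PP_2^+(\Theta)$ is not a global minimum of $\LL$. Along the homotopy \eqref{eqn:path} with the rotation \eqref{eqn:polar}:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\ell'(0)\leq-2\rho\LL(\mu)\leq0$.
\item If $\ell'(0)=0$, then $\LL(\mu)\geq\frac{\underline{r}}{2}$ and $\ell''(0)\leq-\frac{4}{R_1^2}\LL(\mu)^2$.
\end{enumerate}
\end{theorem}

This contains Theorem 3.3 of \citet{Kim24}. Part (i) of that theorem asserts that some $\bR\in\BB_1(k)$ has nonpositive slope. Its part (ii) assumes that the slope vanishes for all $\bR\in\BB_1(k)$, and concludes that $\LL(\mu)\geq\frac{\underline r}{2}$ and that some $\bR$ has second derivative at most $-\frac{4}{kR_1^2}\LL(\mu)^2$. Our hypothesis is thus no stronger, and our curvature bound is better by the factor $k$.\footnote{This factor could also be removed from the original proof by applying a matrix Cauchy--Schwarz inequality to its final formula. Our point is that the formula itself is unnecessary.}

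\section{Further Landscape Estimates}\label{sec:further}

Nothing in this section is needed for Theorem \ref{thm:landscape}. Kim and Suzuki reuse their derivative formulas in two other places, and we check that discarding the formulas loses neither estimate. We then show that the curvature bound is sharp.

\subsection{First-order Improvement}

\begin{proposition}[slope at small loss]\label{thm:slope}
If $\mu\in\PP_2^+(\Theta)$ and $\LL(\mu)\leq\frac{\underline r}{2}$, then
\begin{equation*}
\ell'(0)\leq-\frac{2}{R_1}\LL(\mu)\sqrt{\underline r-2\LL(\mu)}\leq-\frac{2\sqrt k}{R_1^2}\LL(\mu)\big(\underline r-2\LL(\mu)\big).
\end{equation*}
\end{proposition}

Proposition 3.4 of \citet{Kim24} gives a slope of at most $-\delta$ on the band of losses where $2\LL(\mu)(\underline r-2\LL(\mu))\geq R_1^2\delta$. On the same band we obtain $-\sqrt k\,\delta$.

\subsection{Second-order Improvement}

Negative curvature persists when the slope is small but not zero.

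\begin{proposition}[curvature near critical points]\label{thm:robust}
For every $\mu\in\PP_2^+(\Theta)$,
\begin{equation*}
\ell''(0)\leq-\frac{4}{R_1^2}\LL(\mu)^2+3\norm{\bA}\,|\ell'(0)|.
\end{equation*}
If $\bSig_{\mu,\mu}\succeq\lambda\bI_k$ with $\lambda>0$ and $\bSig_{\mu^\circ,\mu^\circ}\preceq\overline r\bI_k$, then $\norm{\bA}\leq\sqrt{\overline r/\lambda}$.
\end{proposition}

This implies the estimate which opens the proof of their Theorem 5.6 on escaping saddle points. Finally, the constant $4$ in Theorem \ref{thm:landscape}(ii) cannot be increased for any $k$, even if all directions in $\BB_1(k)$ are allowed.

\begin{proposition}[optimality]\label{thm:sharp}
For every $k\geq1$ and $C>4$, there are a model satisfying Assumptions \ref{ass:bounded} and \ref{ass:features} with $R_1=1$, and a measure $\mu\in\PP_2^+(\Theta)$ with $\LL(\mu)>0$, such that for all $\bR\in\BB_1(k)$,
\begin{equation*}
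\frac{\mathrm{d}}{\mathrm{d}s}\Big|_{s=0}\LL(\bar\mu_s)=0,\qquad \frac{\mathrm{d}^2}{\mathrm{d}s^2}\Big|_{s=0}\LL(\bar\mu_s)>-C\LL(\mu)^2.
\end{equation*}
\end{proposition}

\section{Conclusion}

We derived the benignity of the attention landscape from one trial readout in a least-squares problem. The proof uses only that the available feature maps form a bounded convex subset of $L^2$ containing all rotations of the true features. It therefore applies unchanged to any feature class with these properties.

\appendix

\section{Proofs for Section \ref{sec:landscape}}\label{app:main}

\subsection{Auxiliary Results}

\paragraph{Proof of Lemma \ref{thm:ls}.} These are the usual normal equations. We have $\E[\zeta h_\mu^\top]=\bSig_{\mu^\circ,\mu}(\bI_k-\bSig_{\mu,\mu}^\dagger\bSig_{\mu,\mu})=0$, because $h_\mu^\top\bz=0$ almost surely for $\bz\in\ker\bSig_{\mu,\mu}$. Thus $\zeta$ is orthogonal to every $\bT h_\mu$, and $\bT=\bA$ attains the minimum in \eqref{eqn:ls}. Attention realizes the readouts $\bT=\bSig_{\mu^\circ,\mu}\bW$, and $\bA$ is one of them. \qed

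\paragraph{Proof of Lemma \ref{thm:descent}.} Put $\bM=\bI_k+\frac{s}{1-s}\bS$, a symmetric matrix with $\bM\succeq(1+\rho s)\bI_k$. Since $\bA h_\mu=f^\circ-\zeta$ and $\bA\bR=\bS$, applying $\bA$ to \eqref{eqn:path} gives
\begin{equation}\label{eqn:identity}
\tfrac{1}{1-s}\bA h_s=\bM f^\circ-\zeta.
\end{equation}
For $c\in\RR$, the readout $\bT=\bM^{-1}\big(\frac{1}{1-s}\bA+c\bR^\top\big)$ therefore satisfies
\begin{equation*}
\bM(f^\circ-\bT h_s)=\zeta-c\bR^\top h_s.
\end{equation*}
Now $\Lnorm{\bR^\top h_s}\leq R_1$, and $\E[\zeta h_\mu^\top]=0$ gives $\ip{\zeta}{\bR^\top h_s}=s\ip{\zeta}{f^\circ}=s\Lnorm{\zeta}^2=2s\LL(\mu)$. Using $\bT$ in \eqref{eqn:ls} at $\bar\mu_s$, we obtain
\begin{equation*}
2(1+\rho s)^2\ell(s)\leq\Lnorm{\zeta-c\bR^\top h_s}^2\leq2\LL(\mu)-4cs\LL(\mu)+c^2R_1^2.
\end{equation*}
The choice $c=2s\LL(\mu)/R_1^2$ yields \eqref{eqn:descent}. \qed

\subsection{Proof of Theorem \ref{thm:landscape}}

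The covariance matrices along \eqref{eqn:path} are polynomial in $s$ and $\bSig_{\mu,\mu}$ is invertible, so $\ell$ is smooth near $0$ by Lemma \ref{thm:ls}. The two sides of \eqref{eqn:descent} agree at $s=0$. Comparing their slopes gives $\ell'(0)+2\rho\LL(\mu)\leq0$, which is (i).

Suppose $\ell'(0)=0$. By \eqref{eqn:descent} we have $\ell(s)-\ell(0)\leq-2s^2\LL(\mu)^2/R_1^2$, and hence $\ell''(0)\leq-4\LL(\mu)^2/R_1^2$. Since $\mu$ is not a global minimum, $\LL(\mu)>0$, so (i) forces $\rho=0$. Take a unit vector $\bz$ with $\bz^\top\bA=0$. Then $\bz^\top\zeta=\bz^\top f^\circ$, and
\begin{equation*}
2\LL(\mu)=\Lnorm{\zeta}^2\geq\E[(\bz^\top f^\circ)^2]\geq\underline r.
\end{equation*}
This proves (ii). \qed

\section{Proofs for Section \ref{sec:further}}\label{app:further}

\subsection{First-order Improvement}

\paragraph{Proof of Proposition \ref{thm:slope}.} Take a unit vector $\bz$ with $\norm{\bA^\top\bz}=\rho$. As $\E[\zeta h_\mu^\top]=0$,
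\begin{equation*}
\underline r\leq\E[(\bz^\top f^\circ)^2]=\E[(\bz^\top\zeta)^2]+\E[(\bz^\top\bA h_\mu)^2]\leq2\LL(\mu)+\rho^2R_1^2.
\end{equation*}
Inserting this lower bound for $\rho$ into $\ell'(0)\leq-2\rho\LL(\mu)$, which follows from \eqref{eqn:descent} for all $\mu\in\PP_2^+(\Theta)$, gives the first inequality. The second holds because $0\leq\underline r-2\LL(\mu)\leq\frac1k\tr\bSig_{\mu^\circ,\mu^\circ}\leq R_1^2/k$. \qed

\subsection{Second-order Improvement}

\paragraph{Proof of Proposition \ref{thm:robust}.} The formulas $h_s=(1-s)h_\mu+s\bR f^\circ$ and $\ell(s)=\frac12\min_{\bT}\Lnorm{f^\circ-\bT h_s}^2$ extend $\ell$ smoothly to small $s$ of either sign. For such $s$, the matrix $\bM$ is invertible and \eqref{eqn:identity} still holds. Let $\kappa=2\LL(\mu)/R_1^2$. The readout $\frac{1}{1-s}\bM^{-1}\bA+\kappa s\bR^\top$ has residual $\bM^{-1}\zeta-\kappa s\bR^\top h_s$. Using $\E[\zeta h_\mu^\top]=0$ in the cross term, we find
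\begin{equation*}
\ell(s)\leq u(s):=\frac12\ip{\zeta}{\bM^{-2}\zeta}-\kappa s^2\ip{\zeta}{\bM^{-1}\zeta}+\frac{\kappa^2s^2}{2}\Lnorm{h_s}^2.
\end{equation*}
Equality holds at $s=0$, so $\ell'(0)=u'(0)$ and $\ell''(0)\leq u''(0)$. From $\bM^{-2}=\bI_k-2s\bS+s^2(3\bS^2-2\bS)+O(s^3)$ we get $\ell'(0)=-\ip{\zeta}{\bS\zeta}$ and
\begin{equation*}
u''(0)=\ip{\zeta}{(3\bS^2-2\bS)\zeta}-4\kappa\LL(\mu)+\kappa^2\Lnorm{h_\mu}^2\leq3\norm{\bA}\ip{\zeta}{\bS\zeta}-\frac{4}{R_1^2}\LL(\mu)^2,
\end{equation*}
where we used $\bS\succeq0$ and $\bS^2\preceq\norm{\bA}\bS$. The last claim follows from
\begin{equation*}
\lambda\bA\bA^\top\preceq\bA\bSig_{\mu,\mu}\bA^\top=\bSig_{\mu^\circ,\mu^\circ}-\E[\zeta\zeta^\top]\preceq\overline r\bI_k.
\end{equation*}
This completes the proof. \qed

\paragraph{Proof of Proposition \ref{thm:sharp}.} Let $\sigma=\sin$ and let $\bx=(x_0,\dots,x_k)$ be uniform on $\{\pm1\}^{k+1}$, so that the coordinates are orthonormal in $L^2$. Any map $(c_1x_{i_1},\dots,c_kx_{i_k})$ with $c_j>0$ and $c:=\sum_jc_j<1$ is an MLP feature map: give mass $c_j/c$ to the neuron with $\ba=c\,\bm{e}_j$ and $\bw^\top\bx=\frac\pi2x_{i_j}$. For $0<\epsilon<\frac1k$ and $b=1-k\epsilon$, we may thus take
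\begin{equation*}
f^\circ=(\epsilon x_0,\epsilon x_2,\dots,\epsilon x_k),\qquad h_\mu=(bx_1,\epsilon x_2,\dots,\epsilon x_k).
\end{equation*}
Both covariance matrices are invertible, and $\LL(\mu)=\epsilon^2/2$.

Fix any $\bR\in\BB_1(k)$. For small $s\geq0$, the coordinates of $h_s=(1-s)h_\mu+s\bR f^\circ$ span a hyperplane in the span of $x_0,\dots,x_k$. Let $\sum_in_ix_i$ be a unit normal to it. The distance from $x_i$ to the hyperplane is $|n_i|$, so \eqref{eqn:ls} gives $\LL(\bar\mu_s)=\frac{\epsilon^2}{2}(1-n_1^2)$. The normal is orthogonal to the first coordinate of $h_s$, and the first coordinate of $\bR f^\circ$ has $L^2$-norm at most $\epsilon$. Hence $(1-s)b|n_1|\leq s\epsilon$, and
\begin{equation*}
0\geq\LL(\bar\mu_s)-\LL(\mu)\geq-\frac{2s^2}{(1-s)^2b^2}\LL(\mu)^2.
\end{equation*}
The first derivative at $0$ therefore vanishes, and the second is at least $-4\LL(\mu)^2/b^2$. It remains to choose $\epsilon$ so small that $4/b^2<C$. \qed

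\end{document}
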